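\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Sharp Thresholds and Exact Truncation]{Sharp Thresholds and Exact Truncation for Adversarial Training Lower Bounds in Multiclass Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The optimal adversarial risk in multiclass classification is given by a \emph{multimarginal optimal transport} (MOT) problem, which is solved in practice by discarding interactions among more than $L$ classes. Garc\'ia Trillos, Jacobs, Kim and Werenski asked how to choose $L$ from means and covariances, beginning with Gaussian mixtures. We answer this question by determining the lower bound itself, at every truncation level. When the classes are Lipschitz images of Gaussians, the MOT problem collapses to a linear program with one constraint per class, up to a shift of the budget that is independent of the dimension and of the sample size. For arbitrary Gaussian mixtures and Euclidean attacks, its thresholds are given by an explicit log-determinant program. As a by-product, we find the expected Wasserstein distance between two Gaussian samples up to an additive constant, for all dimensions and sample sizes. Finally, for well separated isotropic mixtures with nearly equidistant means, we prove that pairwise interactions give \emph{exactly} the population adversarial risk over a range of budgets, although interactions of every order are available to the adversary.
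\end{abstract}

\maketitle

\section{Introduction}

In \emph{adversarial training}, a learner competes against an adversary who can move each data point by at most a budget $\eps$. The smallest risk achievable by any probabilistic classifier is a lower bound for every model, and so it serves as a benchmark and as a guide for choosing $\eps$. With two classes, this lower bound is given by an optimal transport problem \cite{BCM,PJ}. With $K$ classes it is given by an MOT problem \cite{GJK}, or equivalently by a fractional covering problem on a conflict hypergraph \cite{Dai}. The unknowns are indexed by \emph{interactions}, which are groups of differently labeled points that fit in a ball of radius $\eps$.

Since there can be $n^K$ interactions, the methods of \cite{Dai,GJKW} keep only those of order at most $L$. Their experiments show that $L=2$ often loses almost nothing, and that the different orders set in abruptly as $\eps$ grows. The error bound in \cite[Proposition 3.1]{GJKW} depends on the unknown optimal attack, so it cannot predict either observation. The first open problem in \cite[Section 5]{GJKW} is to quantify the effect of truncation and to choose its level from statistics such as means and covariances, with Gaussian mixtures as the suggested model.

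In this paper we describe the whole curve of lower bounds, for samples of any size as well as for the population. Each set of classes has a threshold. Slightly below it the adversary can merge almost none of their mass, and slightly above it almost all. The width of the transition is controlled by the largest standard deviation in a \emph{single direction}, whereas the threshold can be as large as the square root of the total variance. For Gaussian mixtures we compute the thresholds. We also identify a second mechanism, which can make truncation lossless even when higher order interactions carry positive mass.

The closest works are \cite{GJKW} and \cite{Dai}. For Gaussian data, the optimal population risk is known for two classes \cite{BCM} and in certain three-class settings \cite{DHHR}. Central limit theorems for the empirical problem are studied in \cite{KK}. Concentration of measure was used to prove vulnerability of classifiers in \cite{FFF,MDM}, and our data model is the one in \cite{FFF}. The matching of Gaussian samples has been studied mainly in fixed dimension; see \cite{LZ}. We are not aware of an earlier description of the multiclass lower bound that is uniform in the dimension and the sample size, or of an earlier exactness result for truncation on Gaussian mixtures.

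Several of our tools come from elsewhere. Amplifying a small probability through a transport inequality is Marton's method \cite{Mar}. Transport under a mutual information constraint appears in \cite{SLY,BWO}, and our second moment argument is a one-shot form of the multivariate covering lemma \cite{EK}. Trading entropy for distance along an Ornstein--Uhlenbeck flow is an idea of Otto and Villani \cite{OV}. The near orthogonality of small high-dimensional samples is described in \cite{HMN}. Our exactness proof uses a continuum version of the reduction of Nemhauser and Trotter \cite{NT}.

\subsection{Our contributions}
\begin{itemize}
\item For any norm, and classes that are Lipschitz images of Gaussians, we reduce the problem at every truncation level to a linear program with $K$ constraints (Theorem \ref{thm:general}). The error bound involves neither the dimension nor the sample size.
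\item For Euclidean attacks on Gaussian mixtures with arbitrary means and covariances, we express the thresholds through a convex program (Theorem \ref{thm:gauss}). This gives the truncation criterion requested in \cite{GJKW} and, away from the thresholds, the truncation error itself. It also gives a formula for the Gaussian matching problem (Section \ref{sec:matching}).
\item For isotropic mixtures with nearly equidistant means, we prove that truncation at $L=2$ is exact over a range of budgets (Theorem \ref{thm:exact}). For very small budgets, in contrast, all $K$ orders can be necessary.
\end{itemize}

\subsection{Outline}
Section \ref{sec:prelim} sets up the model. Section \ref{sec:main} states the main results and explains the ideas behind them, and Section \ref{sec:examples} works out examples. Section \ref{sec:conclusion} discusses what remains open. The proofs of the main results are in the Appendix.

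\section{Preliminaries}\label{sec:prelim}

\subsection{Basic concepts and notation}
The feature space is $\R^d$ with a norm $\|\cdot\|$, and $|\cdot|$ denotes the Euclidean norm. The classes $1,\dots,K$ have weights $p_i>0$ that sum to one. We write $S_K^L$ for the family of nonempty sets of at most $L$ classes, where $2\le L\le K$. The letter $C$ denotes an absolute constant, which may change between occurrences.

Let $\gamma$ be the standard Gaussian measure on a Euclidean space of any finite dimension. We assume throughout that class $i$ has law
\begin{equation}\label{eq:model}
P_i=(G_i)_\#\gamma,\qquad \|G_i(z)-G_i(z')\|\le\sigma|z-z'|.
\end{equation}
This covers Lipschitz generative networks. For the Euclidean norm it covers strongly log-concave laws \cite{Caf}, and in particular $N(m_i,\Sigma_i)$ whenever $\|\Sigma_i\|_{\rm op}\le\sigma^2$.

We draw $n$ independent points from each class and let $P_i^n$ be their empirical probability measure. We allow $n=\infty$, with $P_i^\infty=P_i$. The data distribution is $\mu=(\mu_1,\dots,\mu_K)$ with $\mu_i=p_iP_i^n$.

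\subsection{The MOT problem and its truncations}
For a tuple $x_A=(x_i)_{i\in A}$, put $\rad(x_A)=\min_y\max_{i\in A}\|x_i-y\|$. The tuple is \emph{valid} if $\rad(x_A)\le\eps$. An \emph{attack of level $L$} is a family $(\pi_A)_{A\in S_K^L}$ of positive measures on valid tuples such that, for each $i$, the $i$-th marginals of the $\pi_A$ with $A\ni i$ sum to $\mu_i$. Writing $\|\pi_A\|$ for total mass, define
\begin{equation}\label{eq:MOT}
V_L(\mu)=\min\sum_{A\in S_K^L}\|\pi_A\|,\qquad R_L(\eps)=1-V_L(\mu),
\end{equation}
where the minimum is over attacks of level $L$. By \cite{GJK}, $R:=R_K$ is the optimal adversarial $0$-$1$ risk over all Borel probabilistic classifiers. The numbers $R_2\le R_3\le\dots\le R$ are the lower bounds computed in \cite{Dai,GJKW}.

\subsection{A linear program on the classes}
Given thresholds $s=(s_A)_{|A|\ge2}$, define
\begin{equation}\label{eq:LP}
\begin{aligned}
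\Psi_L(\eps;s)=1-\min_{\omega\ge0}\ &\sum_{A\in S_K^L}\omega_A\\
\text{s.t. }&\sum_{A\ni i}\omega_A=p_i\ \text{ for all }i,\qquad \omega_A=0\ \text{ if }|A|\ge2\text{ and }s_A>\eps.
\end{aligned}
\end{equation}
This is \eqref{eq:MOT} with every class shrunk to a single point. It is a nondecreasing step function of $\eps$. We measure how well it predicts $R_L$, allowing a shift $w>0$ of the budget, by
\[
\mathcal E_L(\eps,w;s)=\E\,\dist\Big(R_L(\eps),\ \big[\Psi_L(\eps-w;s),\,\Psi_L(\eps+w;s)\big]\Big).
\]

\section{Main results}\label{sec:main}

\subsection{Sharp thresholds}
For $|A|\ge2$, let
\begin{equation}\label{eq:rho}
\rho_A=\E\min_{\pi}\int\rad(x_A)\,d\pi(x_A),
\end{equation}
where $\pi$ ranges over the couplings of $(P_i^n)_{i\in A}$. For example, $\rho_{\{i,j\}}=\frac12\E W_1(P_i^n,P_j^n)$.

\begin{theorem}\label{thm:general}
Assume \eqref{eq:model}. For every norm, every $n\le\infty$, and all $\eps\ge0$ and $w>0$,
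\begin{equation}\label{eq:general}
\mathcal E_L(\eps,w;\rho)\le \frac{C\sigma L\sqrt{\log K}}{w}.
\end{equation}
Moreover,
\begin{equation}\label{eq:generaltrunc}
\E\big[R(\eps)-R_L(\eps)\big]\le56\sum_{|A|=L+1}\exp\Big(-\frac{(\rho_A-\eps)_+^2}{2(L+1)\sigma^2}\Big).
\end{equation}
\end{theorem}

The difficulty is that empirical measures need not inherit the concentration of $P_i$, so we apply concentration to the data set as a whole. If a small fraction of a sample can be merged, then the merged points of several independent samples form a data set that can be merged completely. Its relative entropy per point is bounded independently of $n$ and $d$. Hence it is close, point by point, to a genuine sample.

\subsection{The thresholds of a Gaussian mixture}
From now on the attack norm is Euclidean. Let $m_i$ and $\Sigma_i$ be the mean and covariance of $P_i$. Consider positive semidefinite block matrices $Q=(Q_{ij})_{i,j\in A}$ with $Q_{ii}=I_d$. Write $Q_B$ for the principal submatrix indexed by $B\subseteq A$, and set
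\[
D_{ij}(Q)=|m_i-m_j|^2+\tr\Sigma_i+\tr\Sigma_j-2\tr\big(\Sigma_i^{1/2}Q_{ij}\Sigma_j^{1/2}\big).
\]
For real $n\in[1,\infty]$, define $r_A(n)\ge0$ by the convex program
\begin{equation}\label{eq:r}
\begin{aligned}
r_A(n)^2=\min_Q\ &\max_{\lambda}\ \frac12\sum_{i,j\in A}\lambda_i\lambda_jD_{ij}(Q)\\
\text{s.t. }&-\tfrac12\log\det Q_B\le(|B|-1)\log n\quad\text{for all }B\subseteq A,\ |B|\ge2,
\end{aligned}
\end{equation}
where $\lambda$ ranges over probability vectors on $A$. The determinant constraints are void when $n=\infty$.

\begin{theorem}\label{thm:gauss}
Let $P_i=N(m_i,\Sigma_i)$ with $\|\Sigma_i\|_{\rm op}\le\sigma^2$, let $n\le\infty$, and write $r_A=r_A(n)$. Then
\begin{equation}\label{eq:rhor}
|\rho_A-r_A|\le C\sigma|A|\sqrt{\log|A|}.
\end{equation}
For all $\eps\ge0$ and $w>0$,
\begin{align}
\mathcal E_L(\eps,w;r)&\le5K^2\exp\Big(-\frac{w^2}{400\sigma^2L^2}\Big),\label{eq:gauss}\\
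\E\big[R(\eps)-R_L(\eps)\big]&\le\frac1L\sum_{|A|=L+1}\exp\Big(-\frac{(r_A-\eps)_+^2}{8\sigma^2}\Big).\label{eq:gausstrunc}
\end{align}
\end{theorem}

The covariances need not be equal, commute, or be invertible. The constraints in \eqref{eq:r} have a simple meaning. A given point has $n^{|B|-1}$ choices of partners from the other classes in $B$, so the adversary can create about $(|B|-1)\log n$ nats of dependence among them. The main step is to prove that $r_A$ is Lipschitz in $\sqrt{\log n}$ (Lemma \ref{lem:lip}). This absorbs the fluctuations of all the information densities at a cost independent of $d$ and $n$.

\begin{remark}[The ideal truncation level]
By \eqref{eq:gausstrunc}, level $L$ has expected error at most $\delta$ as soon as
\[
\min_{|A|=L+1}r_A\ge\eps+\sigma\sqrt{8\log(K^{L+1}/\delta)}.
\]
There is also a two-sided statement. If no threshold lies within $20\sigma K\sqrt{\log(5K^2/\delta)}$ of $\eps$, then \eqref{eq:gauss} gives $\E|R_L(\eps)-\Psi_L(\eps;r)|\le\delta$ for every $L$. The error of each truncation is then $\Psi_K(\eps;r)-\Psi_L(\eps;r)$, up to $2\delta$ in expectation.
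\end{remark}

\begin{remark}
For fixed $K$, the form of \eqref{eq:gauss} is optimal. For the two classes $N(\pm m,\sigma^2I_d)$ with equal weights and $n=\infty$, the threshold is $|m|$. The risk at $\eps=|m|-w$ equals $\PP(N(0,\sigma^2)>w)$ by \cite{BCM}.
\end{remark}

When $n=1$ the only feasible $Q$ is the identity, so $r_A(1)$ depends only on the means and the total variances $\tr\Sigma_i$. For samples of moderate size, this simpler quantity locates the thresholds even without Gaussianity.

\begin{proposition}\label{prop:moments}
Assume \eqref{eq:model} for the Euclidean norm, and let $n<\infty$. Then $|\rho_A-r_A(1)|\le4\sigma\sqrt{|A|\log(2n)}$.
\end{proposition}

\subsection{Exactness of pairwise truncation}
A nondegenerate Gaussian mixture has valid interactions of every order near every point. The previous bounds therefore never give zero truncation error for the population. Nevertheless, the error can vanish.

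\begin{theorem}\label{thm:exact}
There is an absolute constant $C$ with the following property. Let $n=\infty$ and $P_i=N(m_i,\sigma^2I_d)$, and suppose that $\Delta\le|m_i-m_j|\le1.01\Delta$ for all $i\ne j$. If
\begin{equation}\label{eq:range}
\frac{C\sigma^2}{\Delta}\log\frac1{\min_ip_i}\le\eps\le0.45\,\Delta,
\end{equation}
then $R_2(\eps)=R(\eps)$.
\end{theorem}

The hypothesis on the means holds for a regular simplex, and with high probability for i.i.d.\ isotropic Gaussian means when $d\ge C\log K$. For equal weights, the range \eqref{eq:range} is nonempty once $\Delta\ge C\sigma\sqrt{\log K}$.

In the proof we place a smooth convex core inside each Voronoi cell. The densities are so steep that every point in conflict with a core can be paired off with mass of that core. A geometric argument then shows that no three of the remaining points interact.

\section{Examples}\label{sec:examples}

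\subsection{An explicit staircase}\label{sec:stair}
Let $P_i=N(m_i,\sigma^2I_d)$ and $p_i=1/K$, with $|m_i-m_j|=\Delta\ge0$ for $i\ne j$. Program \eqref{eq:r} is convex and invariant under permutations of the classes and simultaneous orthogonal conjugation of the blocks. By averaging, we may take $Q_{ij}=\theta I_d$ for $i\ne j$, with $\theta\ge0$ as large as possible. The constraint for $|B|=b$ reads
\[
(1-\theta)\big(1+(b-1)\theta\big)^{1/(b-1)}\ge n^{-2/d}.
\]
Its left side is nonincreasing in both $b$ and $\theta$. Hence the threshold of a set of $k$ classes satisfies
\begin{equation}\label{eq:stair}
r_k^2=\Big(1-\frac1k\Big)\Big(\frac{\Delta^2}2+\sigma^2d\,(1-\theta_k)\Big),
\end{equation}
where $\theta_k$ gives equality in the constraint for $b=k$. In particular $\frac12n^{-2/d}\le1-\theta_k\le n^{-2/d}$.

Let $k(\eps)$ be the largest $k\le K$ with $r_k\le\eps$, where $r_1=0$. Since $\sum_A|A|\omega_A=1$ in \eqref{eq:LP}, uniform weights on the largest allowed sets are optimal, and
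\[
\Psi_L(\eps;r)=1-\frac1{\min\{L,k(\eps)\}}.
\]
Away from the thresholds, the ideal truncation level is thus $k(\eps)$.

Formula \eqref{eq:stair} also shows that sampling inflates the squared separation by a term of order $\sigma^2dn^{-2/d}$. The empirical lower bound stays near zero until $\eps$ approaches $\frac12\sigma\sqrt d\,n^{-1/d}$. This is so even for identical classes, whose population risk is $1-1/K$.

\subsection{Matching Gaussian samples}\label{sec:matching}
For two Gaussian classes, \eqref{eq:rhor} says that $|\E W_1(P_1^n,P_2^n)-2r_{\{1,2\}}(n)|\le C\sigma$. For two independent samples from $N(0,I_d)$, formula \eqref{eq:stair} then gives
\[
\Big|\E W_1(P_1^n,P_2^n)-\sqrt{2d\big(1-\sqrt{1-n^{-2/d}}\big)}\Big|\le C\qquad\text{for all }n,d\ge1.
\]

\subsection{Very small budgets}
Theorem \ref{thm:exact} is false without a lower bound on $\eps$. In the setting of Section \ref{sec:stair}, take $\Delta>0$, $n=\infty$ and $L<K$, and let $\varphi_i$ be the density of $\mu_i$. On a small ball $U$ around the centroid of the means we have $\frac1L\sum_i\varphi_i>\max_i\varphi_i$. Let $f_i=1/L$ on $U$. Outside $U$, let $f_i$ be the indicator of the open Voronoi cell of $m_i$. Any $L$ of the $f_i$ sum to at most one.

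Put $g_i=f_i$ at distance more than $\eps$ from $\partial U$ and from the cell boundaries, and $g_i=0$ elsewhere. Then $\sum_{i\in A}g_i(x_i)\le1$ on valid tuples with $|A|\le L$, so $V_L(\mu)\ge\sum_i\int g_i\,d\mu_i$. As $\eps\to0$, the right side tends to $\sum_i\int f_i\varphi_i>\int\max_i\varphi_i$. On the other hand, $V_K(\mu)\le\int\max_i\varphi_i$ for all $\eps$. Hence $R_L(\eps)<R(\eps)$ for every $L<K$ and all small $\eps$.

Thus, for well separated means, \emph{strengthening} the adversary lowers the smallest exact truncation level from $K$ to $2$.

\section{Conclusion and future works}\label{sec:conclusion}
For concentrated classes, the adversarial lower bound is governed by one threshold for each set of classes. For Gaussian mixtures, these thresholds are explicit functions of the means, the covariances and the sample size, and they determine which truncation level is needed away from the transitions.

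Some questions remain open. Theorems \ref{thm:general} and \ref{thm:gauss} do not describe the risk inside a transition window, and we have not optimized their dependence on $L$. Theorem \ref{thm:general} applies to $\ell^\infty$ attacks, but we have no analogue of \eqref{eq:r} for them. In Theorem \ref{thm:exact} our constant $C$ is large, and we do not know which other configurations of means make pairwise truncation exact at low noise.

\appendix
\section{Appendix}

We use Talagrand's inequality $W_2(\nu,\gamma)^2\le2\KL(\nu\|\gamma)$, which holds for the standard Gaussian measure in any dimension \cite{Tal}. We also use two facts from \cite{BLM}. First, an $a$-Lipschitz function of a standard Gaussian vector is sub-Gaussian about its mean with variance proxy $a^2$. Second, if $\log\E e^{\theta X}\le v\theta^2/(2(1-c\theta))$ for $0<\theta<1/c$, then
\begin{equation}\label{eq:bernstein}
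\PP\big(X>\sqrt{2vx}+cx\big)\le e^{-x}.
\end{equation}

Let $M_A(\eps)\in[0,1]$ be the largest mass of a measure on valid $A$-tuples whose $i$-th marginal is at most $P_i^n$ for every $i\in A$. This maximum, like the minima in \eqref{eq:MOT} and \eqref{eq:rho}, is attained by tightness.

For $n<\infty$, write the sample as $G_i(Z_{i,a})$, $a\le n$, with independent $Z_{i,a}\sim\gamma$. We view measures on tuples as weights on tuples of indices, and we choose optimizers measurably by a lexicographic rule. For $n=\infty$, a measure with marginals at most $P_i$ lifts to a latent measure with marginals at most $\gamma$: draw each $z_i$ from the conditional law of $Z$ given $G_i(Z)=x_i$.

\subsection{Reduction to a single set of classes}

\begin{lemma}\label{lem:reduce}
For any deterministic thresholds $s$,
\begin{equation}\label{eq:reduce}
\mathcal E_L(\eps,w;s)\le\max_{s_A\le\eps-w}\E[1-M_A(\eps)]+\min\Big\{1,\ K^{2L}\max_{s_A>\eps+w}\E M_A(\eps)\Big\},
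\end{equation}
where the maxima are over $2\le|A|\le L$ and an empty maximum is zero. Moreover,
\begin{equation}\label{eq:reducetrunc}
R(\eps)-R_L(\eps)\le\frac1L\sum_{|A|=L+1}M_A(\eps).
\end{equation}
\end{lemma}

\begin{proof}
Let $\omega$ be optimal for $\Psi_L(\eps-w;s)$, and let $q_A$ attain $M_A=M_A(\eps)$. The measures $\omega_Aq_A$, completed by singletons, form an attack of mass at most $\sum_A\omega_A+\sum_A|A|\omega_A(1-M_A)$. Since $\sum_A|A|\omega_A=1$ and $M_{\{i\}}=1$, the first term of \eqref{eq:reduce} bounds $\E(\Psi_L(\eps-w;s)-R_L)_+$.

Conversely, an optimal attack of level $L$ satisfies $\|\pi_A\|\le M_A$ and $\sum_{A\ni i}\|\pi_A\|=p_i$. Splitting each $A$ with $s_A>\eps+w$ into singletons gives a feasible point for $\Psi_L(\eps+w;s)$. Hence $R_L-\Psi_L(\eps+w;s)\le L\sum_{s_A>\eps+w}M_A$. The left side is at most one, and $L|S_K^L|\le K^{2L}$. This proves \eqref{eq:reduce}.

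For \eqref{eq:reducetrunc}, take an optimal attack of level $K$. As in \cite[Proposition 3.1]{GJKW}, replace each $\pi_B$ with $|B|>L$ by its projections onto the $L$-subsets of $B$, each with weight $\binom{|B|-1}{L-1}^{-1}$. This gives
\[
R-R_L\le\frac1L\sum_B(|B|-L)_+\|\pi_B\|\le\frac1L\sum_B\binom{|B|}{L+1}\|\pi_B\|=\frac1L\sum_{|A|=L+1}\ \sum_{B\supseteq A}\|\pi_B\|.
\]
Projecting onto $A$ shows that the inner sum is at most $M_A$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}

\begin{lemma}\label{lem:amplify}
Assume \eqref{eq:model} and let $k=|A|\ge2$. Then
\[
\E M_A(\eps)\le28k\exp\Big(-\frac{(\rho_A-\eps)_+^2}{2k\sigma^2}\Big).
\]
\end{lemma}

\begin{proof}
Let $M=\E M_A(\eps)$, which we may assume is positive. It suffices to show that $\rho_A\le\eps+\sigma\sqrt{2k\log(28k/M)}$. Note that $z_A\mapsto\rad((G_i(z_i))_{i\in A})$ is $\sigma$-Lipschitz.

If $n=\infty$, lift an optimal measure and normalize it. Its marginals have relative entropy at most $\log(1/M)$ with respect to $\gamma$. Transporting each of them to $\gamma$ by Talagrand's inequality gives $\rho_A\le\eps+\sigma\sqrt{2k\log(1/M)}$.

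Now let $n<\infty$. Choose a maximal family of disjoint valid tuples of indices, and let $N\le n$ be its size. Every valid tuple contains one of its $kN$ points, and each point has mass $1/n$. Therefore $M_A(\eps)\le kN/n$.

Take $m=\lceil4k/M\rceil\le5k/M$ independent copies of the data set, and let $S$ be the sum of their values of $N$. Then $\E S\ge4n$ and $\operatorname{Var}S\le n\E S$, so Chebyshev's inequality gives $\PP(S\ge n)\ge1/2$. On this event, select $n$ disjoint valid tuples from the pooled data. For each class, list the $n$ selected latent points in the order of their indices. Let $\nu$ be the conditional law of the resulting array of $nk$ points.

There are at most $\binom{mn}n^k$ possible choices of indices, and any fixed choice gives an array with law $\gamma^{\otimes nk}$. By a union bound, $\nu\le2\binom{mn}{n}^k\gamma^{\otimes nk}$. Hence
\[
\KL(\nu\|\gamma^{\otimes nk})\le nk\log(2em)\le nk\log(28k/M).
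\]
Talagrand's inequality couples our array with an array of law $\gamma^{\otimes nk}$, at expected total squared distance at most $2nk\log(28k/M)$. Group the points of the new array into $n$ tuples in the same way as the old one. This is a coupling of its empirical measures. By the Cauchy--Schwarz inequality, its expected average radius is at most $\eps+\sigma\sqrt{2k\log(28k/M)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Draw the data, draw a tuple from an optimal coupling in \eqref{eq:rho}, and let $\xi$ be its radius. Then
\begin{equation}\label{eq:xi}
\E\xi=\rho_A,\qquad\PP(\xi\le a)\le\E M_A(a)\quad\text{for all }a,
\end{equation}
where $M_A(a)=0$ for $a<0$. By Lemma \ref{lem:amplify},
\[
\E(\xi-\rho_A)_+=\E(\rho_A-\xi)_+\le\int_0^\infty\min\big\{1,28ke^{-a^2/(2k\sigma^2)}\big\}\,da\le C\sigma\sqrt{k\log k}.
\]
If $\rho_A\le\eps-w$, it follows that $\E[1-M_A(\eps)]\le\PP(\xi>\rho_A+w)\le C\sigma\sqrt{k\log k}/w$. This bounds the first term of \eqref{eq:reduce}.

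Put $x=w/(\sigma L\sqrt{\log K})$. By Lemma \ref{lem:amplify}, the second term is at most $\min\{1,28K^{L(3-x^2/2)}\}\le C/x$. This proves \eqref{eq:general}. Finally, \eqref{eq:generaltrunc} follows from \eqref{eq:reducetrunc} and Lemma \ref{lem:amplify}.
\end{proof}

\subsection{Analysis of program \eqref{eq:r}}
For finitely many points in a Hilbert space, the minimax theorem gives
\begin{equation}\label{eq:cheb}
\min_Y\max_i\|X_i-Y\|^2=\max_\lambda\frac12\sum_{i,j}\lambda_i\lambda_j\|X_i-X_j\|^2,
\end{equation}
and the optimal $Y$ is a convex combination of the $X_i$. Suppose that $X_i=m_i+\Sigma_i^{1/2}Z_i$, where $(Z_i)_{i\in A}$ is centered with covariance $Q$. Then $\E|X_i-X_j|^2=D_{ij}(Q)$. Hence the objective in \eqref{eq:r} is the squared radius of the smallest ball in $L^2$ containing the $X_i$.

Fix $A$ with $k=|A|\ge2$. Write $r(t)=r_A(e^t)$ and $J_B(Q)=-\frac12\log\det Q_B$. We say that $Q$ is \emph{feasible at $t$} if $J_B(Q)\le(|B|-1)t$ for all $B\subseteq A$ with $|B|\ge2$. The feasible set is compact, and for finite $t$ its elements are positive definite. The function $r^2$ is convex and nonincreasing. It is continuous at $0$, because the feasible sets shrink to the identity.

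\begin{lemma}\label{lem:lip}
For $0\le t'<t<\infty$,
\begin{align}
r(t')&\le r(t)+\sigma\sqrt{2(t-t')},\label{eq:holder}\\
r(t')&\le r(t)+12\sigma\sqrt k\,\big(\sqrt t-\sqrt{t'}\big).\label{eq:lip}
\end{align}
\end{lemma}

\begin{proof}
Let $Q$ be optimal at $t$ and write $r=r(t)$. For $i\ne j$, put $E_{ij}=\Sigma_j^{1/2}-Q_{ji}\Sigma_i^{1/2}$. Expanding the square, and taking $\lambda_i=\lambda_j=1/2$ in \eqref{eq:r}, gives
\begin{equation}\label{eq:Dsplit}
|m_i-m_j|^2+\|E_{ij}\|_F^2+\tr\big(\Sigma_i(I-Q_{ij}Q_{ji})\big)=D_{ij}(Q)\le4r^2.
\end{equation}
All three terms are nonnegative, since $\|Q_{ij}\|_{\rm op}\le1$. The constraint for $\{i,j\}$ gives
\begin{equation}\label{eq:frob}
\|Q_{ij}\|_F^2\le-\log\det(I-Q_{ij}Q_{ji})\le2t.
\end{equation}

To prove \eqref{eq:holder}, let $\eta=(t-t')/t$. By convexity of $J_B$, the matrix $(1-\eta)Q+\eta I$ is feasible at $t'$. Passing to it increases $D_{ij}$ by
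\[
2\eta\tr\big(\Sigma_i^{1/2}Q_{ij}(Q_{ji}\Sigma_i^{1/2}+E_{ij})\big)\le2\eta\big(2\sigma^2t+2r\sigma\sqrt{2t}\big).
\]
Thus $r(t')^2\le r^2+2\sigma^2\eta t+2r\sigma\eta\sqrt{2t}\le(r+\sigma\sqrt{2\eta t})^2$, which is \eqref{eq:holder}.

We turn to \eqref{eq:lip}. If $r=0$, then \eqref{eq:Dsplit} and $Q\succ0$ force all the means to be equal and all $\Sigma_i=0$, so $r(\cdot)\equiv0$. Assume $r>0$. We add independent noise to each class, at a rate adapted to $Q$. Set
\[
N_i=\Big(\sum_{j\in A\setminus\{i\}}(I-Q_{ij}Q_{ji})\Big)^{1/2},\qquad Q(s)=I+e^{-sN}(Q-I)e^{-sN},
\]
where $N$ is block diagonal with blocks $N_i$. For $s\ge0$, the matrix $Q(s)$ is positive definite and has identity diagonal blocks.

First consider the constraints. Let $Z\sim N(0,Q)$, fix $B$ with $|B|\ge2$, and let $S_i$ be the conditional covariance of $Z_i$ given $Z_{B\setminus\{i\}}$. Since $(Q_B^{-1})_{ii}=S_i^{-1}$,
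\[
\frac{d}{ds}\Big|_{s=0}J_B(Q(s))=-\sum_{i\in B}\tr\big(N_i(S_i^{-1}-I)\big).
\]
Conditioning reduces covariance, so $S_i\preceq I-Q_{ij}Q_{ji}$ for any $j\in B\setminus\{i\}$. Hence $S_i\preceq I$, and $S_i^{1/2}\preceq N_i$ by operator monotonicity of the square root. Using $x^{-1/2}-x^{1/2}\ge-\log x$ on $(0,1]$, we get
\[
\tr\big(N_i(S_i^{-1}-I)\big)\ge\tr\big(S_i^{-1/2}-S_i^{1/2}\big)\ge-\log\det S_i.
\]
Also $\det Q_B\ge\prod_{i\in B}\det S_i$, because $\det Q_B$ is the product of the determinants of the successive conditional covariances. So the derivative is at most $-2J_B(Q)$, and $J_B(Q(s))\le(1-2s)(|B|-1)t+O(s^2)$. Therefore $Q(s)$ is feasible at $(1-s)t$ for all small $s>0$.

Next consider the objective. The derivative of $D_{ij}(Q(s))$ at zero is $2a_{ij}+2a_{ji}$, where
\[
a_{ij}=\tr\big(\Sigma_i^{1/2}N_iQ_{ij}(Q_{ji}\Sigma_i^{1/2}+E_{ij})\big).
\]
We have $\|N_i\|_{\rm op}\le\sqrt k$, and $\|\Sigma_i^{1/2}N_i\|_F\le2r\sqrt k$ by \eqref{eq:Dsplit}. Together with \eqref{eq:frob}, this gives
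\[
a_{ij}\le\|\Sigma_i^{1/2}N_i\|_F\,\|Q_{ij}Q_{ji}\Sigma_i^{1/2}\|_F+\|\Sigma_i^{1/2}N_iQ_{ij}\|_F\,\|E_{ij}\|_F\le4r\sigma\sqrt{2kt}.
\]
Consequently $r((1-s)t)^2\le r^2+8sr\sigma\sqrt{2kt}+O(s^2)$.

It follows that $-\frac{dr}{dt}\le4\sigma\sqrt{2k/t}$ wherever the derivative exists. Since $r(\cdot)^2$ is convex and positive, $r(\cdot)$ is locally Lipschitz on $(0,\infty)$. Integrating, and using $8\sqrt2<12$, gives \eqref{eq:lip}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gauss}}
In this subsection $G_i(z)=m_i+\Sigma_i^{1/2}z$, $t=\log n$, and $k=|A|\ge2$.

\begin{lemma}\label{lem:below}
We have $\E M_A(\eps)\le\exp\big(-(r_A-\eps)_+^2/(8\sigma^2)\big)$.
\end{lemma}

\begin{proof}
We may write $\E M_A(\eps)=e^{-h}$ with $0\le h<\infty$. Suppose first that $n<\infty$. Place optimal weights on the latent tuples, and let $\nu$ be the expectation of this random measure. For nonempty $B\subseteq A$, the tuples with prescribed indices on $B$ have total weight at most $1/n$. Summing over the $n^{|B|}$ choices shows that the $B$-marginal of $\nu$ is at most $n^{|B|-1}\gamma^{\otimes B}$. If $\widetilde Z\sim e^h\nu$, then
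\[
\KL(\widetilde Z_B\|\gamma^{\otimes B})\le(|B|-1)t+h.
\]

Let $Z_i$ be the image of $\widetilde Z_i$ under the optimal transport map from its law to $\gamma$. Talagrand's inequality gives $\E|Z_i-\widetilde Z_i|^2\le2h$. The relative entropy of a law with respect to the product of its own marginals is at most that with respect to any product measure, and it cannot increase under coordinatewise maps. Hence $\KL(Z_B\|\gamma^{\otimes B})\le(|B|-1)(t+h)$ for $|B|\ge2$.

Let $Q$ be the covariance of $Z$. Gaussians maximize entropy for a given covariance, so $J_B(Q)\le\KL(Z_B\|\gamma^{\otimes B})$, and $Q$ is feasible at $t+h$. The points $G_i(\widetilde Z_i)$ lie within $\eps$ of the center $Y$ of their smallest enclosing ball. Thus $\|G_i(Z_i)-Y\|_{L^2}\le\eps+\sigma\sqrt{2h}$, and $r(t+h)\le\eps+\sigma\sqrt{2h}$ by \eqref{eq:cheb}. Now \eqref{eq:holder} gives $r(t)\le\eps+2\sigma\sqrt{2h}$, which is the claim.

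For $n=\infty$, let $\nu$ be the lift of an optimal measure. The same argument, with no determinant constraints to check, gives $r_A\le\eps+\sigma\sqrt{2h}$.
\end{proof}

\begin{lemma}\label{lem:above}
If $\eps\ge r_A+w$, then $\E[1-M_A(\eps)]\le4k^2\exp\big(-w^2/(392\sigma^2k^2)\big)$.
\end{lemma}

\begin{proof}
Define $u$ by $w=14\sigma k\sqrt u$. The claimed bound is $4k^2e^{-u/2}$, so we may assume $ke^{-u/2}\le1$. Let $t'=(\sqrt t-\sqrt{ku})_+^2$, with $t'=\infty$ if $n=\infty$. By \eqref{eq:lip}, $r(t')\le r_A+12\sigma k\sqrt u$.

Let $Q$ be optimal at $t'$, let $Z\sim N(0,Q)$ and $X_i=G_i(Z_i)$, and let $Y$ be the center in \eqref{eq:cheb}. Each $X_i-Y$ is Gaussian with covariance at most $4\sigma^2I$, and $\E|X_i-Y|\le r(t')$. Since $\eps\ge r(t')+2\sigma\sqrt{2u}$, Gaussian concentration gives
\begin{equation}\label{eq:valid}
\PP\big(\rad(X_A)>\eps\big)\le ke^{-u}.
\end{equation}
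If $n=\infty$, we conclude by restricting the law of $X_A$ to valid tuples. If $t'=0$, then $Q=I$, and we conclude by restricting $\bigotimes_{i\in A}P_i^n$ to valid tuples. So assume $0<t'<\infty$.

\emph{Step 1: information densities.} Fix $B\subseteq A$ with $b=|B|\ge2$. Let $\iota_B$ be the logarithm of the density of $N(0,Q_B)$ with respect to $\gamma^{\otimes B}$. Write the eigenvalues of $Q_B$ as $1+\beta_l$, so that $-1<\beta_l\le b-1$ and $\sum_l\beta_l=0$. Then $\iota_B(Z_B)-J_B(Q)$ has the law of $\frac12\sum_l\beta_l(g_l^2-1)$ for independent standard normals $g_l$. For $0<\theta<1/(b-1)$, its log moment generating function is
\[
\frac12\sum_l\big(-\log(1-\theta\beta_l)-\theta\beta_l\big)\le\frac{\theta^2\sum_l\beta_l^2}{4(1-(b-1)\theta)}.
\]
Moreover, $(b-1)t'\ge J_B(Q)=\frac12\sum_l(\beta_l-\log(1+\beta_l))\ge\frac1{4b}\sum_l\beta_l^2$. Apply \eqref{eq:bernstein} with $v=2k(b-1)t'$, $c=b-1$ and $x=(b-1)u$. With probability at least $1-e^{-(b-1)u}$,
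\begin{equation}\label{eq:info}
\iota_B(Z_B)\le(b-1)\big(t'+2\sqrt{kt'u}+(k-1)u\big)=(b-1)(t-u).
\end{equation}

Call a latent tuple \emph{good} if its image is valid and it satisfies \eqref{eq:info} for all such $B$. For each $i\in A$,
\begin{equation}\label{eq:sumB}
\sum_{B\ni i,\ |B|\ge2}e^{-(|B|-1)u}=(1+e^{-u})^{k-1}-1\le2ke^{-u}.
\end{equation}
Together with \eqref{eq:valid}, this shows that $Z$ is good with probability at least $1-3k^2e^{-u}$.

\emph{Step 2: weights on the sample.} Let $f=e^{\iota_A}\mathbf 1_{\rm good}$, and let $f_B$ be obtained by integrating out the coordinates in $A\setminus B$ against $\gamma$. Then $f_{\{i\}}\le1$ and $\int(1-f_{\{i\}})\,d\gamma\le3k^2e^{-u}$. For $|B|\ge2$ we have $f_B\le e^{(|B|-1)(t-u)}$ and $\int f_B\le1$. Hence $\int f_B^2\le e^{(|B|-1)(t-u)}$.

Give each tuple of sample points the weight $n^{-k}f$, evaluated at its latent tuple. The marginal weight of the point $Z_{i,a}$ is $U/n$, where $U$ is the average of $f$ over the $n^{k-1}$ tuples containing it. We have $\E[U\mid Z_{i,a}]=f_{\{i\}}(Z_{i,a})$.

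Expand $\E U^2$ over pairs of these tuples. The pairs whose indices agree exactly on $B\ni i$ form a fraction at most $n^{-(|B|-1)}$ of all pairs, and each contributes $\int f_B^2$. By \eqref{eq:sumB},
\[
\E\big(U-f_{\{i\}}(Z_{i,a})\big)^2=\E U^2-\int f_{\{i\}}^2\le2ke^{-u}.
\]
Therefore $\E|U-1|\le3k^2e^{-u}+\sqrt{2k}\,e^{-u/2}\le4ke^{-u/2}$. In other words, each of the $k$ marginals is within expected $\ell^1$ distance $4ke^{-u/2}$ of the uniform distribution.

Finally, scale down the weights at the overloaded points, one class at a time. The result is admissible for $M_A(\eps)$, and its mass is at least one minus the sum of these $k$ distances.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Lemma \ref{lem:above} bounds the first term of \eqref{eq:reduce} by $4K^2e^{-w^2/(400\sigma^2L^2)}$. Lemma \ref{lem:below} and the inequality $\min\{1,x\}\le x^{1/(2L)}$ bound the second by $Ke^{-w^2/(16L\sigma^2)}$. This proves \eqref{eq:gauss}. Estimate \eqref{eq:gausstrunc} follows from \eqref{eq:reducetrunc} and Lemma \ref{lem:below}.

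By \eqref{eq:xi} and Lemma \ref{lem:below},
\[
r_A-\rho_A\le\E(r_A-\xi)_+\le\int_0^\infty e^{-a^2/(8\sigma^2)}\,da=\sigma\sqrt{2\pi}.
\]
For the other direction, Lemma \ref{lem:above} gives $\E M_A(r_A+w)\ge1/2$ when $w=20\sigma k\sqrt{\log(8k^2)}$. Lemma \ref{lem:amplify} then gives $\rho_A\le r_A+w+\sigma\sqrt{2k\log(56k)}$. This proves \eqref{eq:rhor}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:moments}}
Let $X_i\sim P_i$ be independent, and put $k=|A|$ and $T=\rad(X_A)$. Then $T$ is a $\sigma$-Lipschitz function of a standard Gaussian vector. The product coupling gives $\rho_A\le\E T$. Taking the minimum over all $n^k$ sample tuples gives $\rho_A\ge\E T-\sigma\sqrt{2k\log n}$.

Applying \eqref{eq:cheb} pointwise shows that $\E T^2\ge r_A(1)^2$. Since $\operatorname{Var}T\le\sigma^2$, we get $\E T\ge r_A(1)-\sigma$. Next, let $Y$ be the center of the $X_i$ in $L^2$. Each $|X_i-Y|$ is $2\sigma$-Lipschitz in the latent variables and has mean at most $r_A(1)$. Hence $\E T\le\E\max_i|X_i-Y|\le r_A(1)+2\sigma\sqrt{2\log k}$. These four bounds imply the claim. \qed

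\subsection{Proof of Theorem \ref{thm:exact}}
We may assume $K\ge3$. Write $\Delta_{ij}=|m_i-m_j|$ and $u_{ij}=(m_i-m_j)/\Delta_{ij}$. The signed distance to the bisector of $m_i$ and $m_j$ is
\[
\ell_{ij}(x)=\frac{|x-m_j|^2-|x-m_i|^2}{2\Delta_{ij}}=\langle u_{ij},x-m_i\rangle+\frac{\Delta_{ij}}2.
\]
By the law of cosines,
\begin{equation}\label{eq:cos}
0.48\le\langle u_{ij},u_{ik}\rangle\le0.51\qquad\text{for distinct }i,j,k.
\end{equation}
Hence every convex combination of $(u_{ik})_{k\ne i}$ has norm at least $\sqrt{0.48}>0.69$. Normalizing the combination of smallest norm gives a unit vector $z_i$ with $\langle z_i,u_{ik}\rangle\ge0.69$ for all $k\ne i$.

\smallskip
\emph{Step 1: the cores.} Put $\bar\eps=1.01\eps$, $\zeta=\eps/3000$ and $\tau=\zeta/(1+\log K)$. Let $B_a$ be the closed ball of radius $a$ about the origin, and define
\[
F_i=\tau\log\sum_{k\ne i}e^{-\ell_{ik}/\tau},\qquad \Omega_i=\{F_i\le-\bar\eps-\tau\},\qquad I_i=\Omega_i+B_\tau.
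\]
Since $-\min_k\ell_{ik}\le F_i\le-\min_k\ell_{ik}+\tau\log K$, we have
\begin{equation}\label{eq:core}
\{\min_k\ell_{ik}\ge\bar\eps+\zeta\}\subseteq\Omega_i\subseteq I_i\subseteq\{\min_k\ell_{ik}\ge\bar\eps\}.
\end{equation}
In particular, distinct cores $I_i$ and $I_j$ are more than $2\eps$ apart. So for each $j$, the space is partitioned into the three sets
\[
I_j,\qquad O_j=\bigcup_{i\ne j}(I_i+B_{2\eps}),\qquad H_j=\R^d\setminus(I_j\cup O_j).
\]

The function $F_i$ is smooth and convex. Its gradient is $-\sum_kq_ku_{ik}$, where $q_k=e^{-(\ell_{ik}+F_i)/\tau}$ defines a probability vector, and its Hessian has trace at most $1/\tau$. Since $|\nabla F_i|\ge2/3$, the set $\Omega_i$ is convex with smooth boundary. Its principal curvatures $\kappa_l\ge0$ satisfy $\sum_l\kappa_l\le3/(2\tau)$. The inward unit normal at $y\in\partial\Omega_i$ is $v=\sum_k\lambda_ku_{ik}$, where $\lambda_k=q_k(y)/|\nabla F_i(y)|$ and $\sum_k\lambda_k\le3/2$. Finally,
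\begin{equation}\label{eq:depth}
\sum_kq_k\ell_{ik}(y)=-F_i(y)-\tau\sum_kq_k\log q_k\le\bar\eps+\zeta.
\end{equation}

\smallskip
\emph{Step 2: pairing the conflicting mass with the cores.} Let $\eta=\tau/(2\eps+\tau)$. Define a bijection $T_i\colon I_i+B_{2\eps}\to I_i$ as the identity on $\Omega_i$, and elsewhere by
\[
T_i(y-av)=y-\eta av,\qquad y\in\partial\Omega_i,\quad0<a\le2\eps+\tau.
\]
It moves each point by at most $2\eps$. Outside $\Omega_i$ its Jacobian is
\begin{equation}\label{eq:jac}
\eta\prod_l\frac{1+\eta a\kappa_l}{1+a\kappa_l}\ge\eta\,e^{-3/(2\eta)}\ge K^{-C_1}
\end{equation}
for an absolute constant $C_1$, because $1/\eta=1+6000(1+\log K)$.

We claim that for every $j\ne i$ and $x'=T_i(x)$,
\begin{equation}\label{eq:gain}
|x-m_j|^2-|x'-m_i|^2\ge\eps\Delta/1000.
\end{equation}
On $\Omega_i$ the left side equals $2\Delta_{ij}\ell_{ij}(x)\ge2\Delta\eps$. Otherwise, write $x=x'-bv$ with $0\le b\le2\eps$. Since $\Delta-2\bar\eps\ge0.09\Delta$, we have $\Delta_{ij}-2\bar\eps\le\frac{10}9(\Delta_{ik}-2\bar\eps)$. By \eqref{eq:cos},
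\[
\Delta_{ik}-2\bar\eps\ge(\Delta_{ij}-2\bar\eps)\langle u_{ik},u_{ij}\rangle\qquad\text{for all }k\ne i,
\]
with equality for $k=j$. Using this, \eqref{eq:depth} and $\ell_{ik}(x')\le\ell_{ik}(y)$, we obtain
\begin{align*}
\langle v,x'-m_j\rangle&=\sum_k\lambda_k\Big(\ell_{ik}(x')-\frac{\Delta_{ik}}2\Big)+\Delta_{ij}\langle v,u_{ij}\rangle\\
&\le\frac32\zeta-\frac12\sum_k\lambda_k(\Delta_{ik}-2\bar\eps)+\Delta_{ij}\langle v,u_{ij}\rangle\\
&\le\frac32\zeta+\Big(\frac{\Delta_{ij}}2+\bar\eps\Big)\langle v,u_{ij}\rangle\le\frac32\zeta+\frac{\Delta_{ij}}2+\bar\eps.
\end{align*}
Since $\ell_{ij}(x')\ge\bar\eps$, it follows that
\begin{align*}
|x-m_j|^2-|x'-m_i|^2&=2\Delta_{ij}\ell_{ij}(x')+b^2-2b\langle v,x'-m_j\rangle\\
&\ge(\Delta_{ij}-b)(2\bar\eps-b)-3b\zeta\ge(0.1\Delta)(0.02\eps)-0.002\,\eps^2.
\end{align*}
As $\eps\le0.45\Delta$, this proves \eqref{eq:gain}.

By \eqref{eq:jac} and \eqref{eq:gain}, the image under $T_i$ of $\mu_j$ restricted to $I_i+B_{2\eps}$ is at most
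\[
\frac{p_j}{p_i}K^{C_1}\exp\Big(-\frac{\eps\Delta}{2000\sigma^2}\Big)\,\mu_i|_{I_i}\le\frac1K\,\mu_i|_{I_i}.
\]
Here we used $K\le1/\min_ip_i$ and \eqref{eq:range} with $C=2000(C_1+2)$.

Pair each point $x\in O_j$ of class $j$ with the point $T_i(x)$ of class $i$, where $i\ne j$ is the first index with $x\in I_i+B_{2\eps}$. These pairs are valid. They use all of $\mu_j|_{O_j}$ for every $j$, and at most $\mu_i|_{I_i}$ for every $i$. Cover the rest of the cores by singletons. Writing $\mu_H=(\mu_j|_{H_j})_j$, we conclude that
\begin{equation}\label{eq:upper}
V_2(\mu)\le\sum_i\mu_i(I_i)+V_2(\mu_H).
\end{equation}

Conversely, take any attack of level $K$. If a valid tuple has a coordinate $x_i\in I_i$, then each of its other coordinates $x_j$ lies in $O_j$. Such tuples therefore have total mass $\sum_i\mu_i(I_i)$ and carry none of $\mu_H$. Restricting every other tuple to the coordinates with $x_j\in H_j$ gives an attack on $\mu_H$. Hence
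\begin{equation}\label{eq:lower}
V_K(\mu)\ge\sum_i\mu_i(I_i)+V_K(\mu_H).
\end{equation}

\smallskip
\emph{Step 3: no triples remain.} Suppose that three points of distinct classes lie within $\eps$ of a point $y$. Among their classes, let $j$ be one whose mean is farthest from $y$, and let $x$ be the point of class $j$. We show that $x\in O_j$.

For the other two classes $k_1,k_2$ we have $\ell_{jk_1}(y)\le0$ and $\ell_{jk_2}(y)\le0$. By \eqref{eq:cos},
\[
\ell_{jk_1}(x)+\ell_{jk_2}(x)\le\eps|u_{jk_1}+u_{jk_2}|\le\sqrt{3.02}\,\eps,
\]
so we may assume $\ell_{jk_1}(x)\le0.87\eps$. Let $m_i$ be the mean nearest to $x$ among those with $i\ne j$. Then $\ell_{ik}(x)\ge0$ for $k\notin\{i,j\}$. Also $\Delta_{ij}\ell_{ji}(x)\le\Delta_{jk_1}\ell_{jk_1}(x)$, which gives $\ell_{ij}(x)\ge-0.88\eps$.

The vector $v=(6u_{ij}+z_i)/7$ has norm at most one. It satisfies $\langle v,u_{ij}\rangle\ge0.95$, and $\langle v,u_{ik}\rangle\ge0.51$ for $k\notin\{i,j\}$. Therefore $\ell_{ik}(x+2\eps v)\ge1.02\eps\ge\bar\eps+\zeta$ for every $k\ne i$. By \eqref{eq:core}, $x+2\eps v\in I_i$, and so $x\in O_j$.

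Thus $\mu_H$ has no valid interactions of order three or more, and $V_K(\mu_H)=V_2(\mu_H)$. Now \eqref{eq:upper} and \eqref{eq:lower} give $V_2(\mu)\le V_K(\mu)$. The reverse inequality always holds, so $R_2(\eps)=R(\eps)$. \qed

\end{document}
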